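# A Short Proof of No-Regret Exploration with Soft Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwazaki and Suzumura showed that ST-UCB, a bandit algorithm that fits a soft tree ensemble by gradient descent, has regret $\mathcal O(\sqrt T\ln^dT)$. We give a short proof of this theorem. A single contraction argument shows that the trained ensemble is close to ridge regression with the limiting tree kernel, and the usual analysis of kernel UCB then applies. The argument needs no auxiliary descent sequence, no change of hypothesis space, and no eigendecomposition. It also weakens the hypotheses: the number of trees is independent of the smallest kernel eigenvalue and logarithmic in the number of actions. We correct one constant in the published inequality and show that a correction is necessary.

## 1 Introduction

A bandit algorithm facing many actions must use a model to predict rewards it has not observed. When the model is nonlinear in its parameters, a regret proof has to control both the statistical error and the outcome of nonconvex training. The second task usually takes up most of the proof.

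This paper treats the soft tree-based upper confidence bound algorithm (ST-UCB) of Iwazaki and Suzumura [6], whose main result is the regret bound in their Theorem 3.3. Our simplification comes from the choice of a reference parameter. We take the coefficients of ridge regression with the *infinite* ensemble's kernel and use them to combine the gradients of the *finite* ensemble. Up to a small error, each training step contracts toward the resulting point. This one estimate keeps the iterates near their initialization and identifies the predictor they reach.

**Related works.** The closest work is [6], which contains the only earlier proof of the theorem that we know. It combines the tree neural tangent kernel (TNTK) of Kanoh and Sugiyama [9] with the neural bandit analyses of Zhou et al. [16], Kassraie and Krause [10], and Salgia et al. [12]. The principle that wide models imitate kernel regression is well established. Quantitative versions appear in [3, 11, 12], with widths depending on a smallest kernel eigenvalue, and Hu et al. [5] connect a penalty toward initialization with ridge regression. Building a finite-width reference parameter from an infinite-width solution is also a known device; see Ji and Telgarsky [8].

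Our supporting steps adapt existing ideas. The initialization lemma condenses estimates from [6, 9]. The variance comparison uses spectral approximation in the sense of Avron et al. [4]. For the information gain, we split the kernel into a low-rank part and a small remainder, following Vakili et al. [14]. Janz et al. [7] give a general form of this method without eigenfunctions, and Altschuler and Parrilo [2] bound ranks by counting polynomials on a variety. The final summation is that of Srinivas et al. [13].

**Contributions.**

- In Sec. 3, we obtain the regret bound from one lemma on initialization and one deterministic comparison with the limiting kernel. Besides the formula for the TNTK, we cite only Bernstein's inequality and the linear bandit confidence ellipsoid. Versions of all three are also inputs to [6].
- In Sec. 4, we check that the result covers the parameter choices of [6], list the steps that disappear, and explain the corrected constant.

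## 2 Preliminaries

**Problem setting.** Let $\mathcal X\subset\mathbb S^{d-1}$ be finite, with $d\ge2$, and let $f:\mathcal X\to\mathbb R$ be unknown. In round $t$, the learner is shown a nonempty set $\mathcal X_t\subset\mathcal X$, selects $x_t\in\mathcal X_t$, and observes $y_t=f(x_t)+\zeta_t$. The regret is $R_T=\sum_{t=1}^T[f(x_t^*)-f(x_t)]$, where $x_t^*$ maximizes $f$ on $\mathcal X_t$. Unmarked norms are Euclidean or spectral.

**Soft tree ensemble.** Fix $\alpha>0$ and a depth $D\ge1$, and put $S(z)=\frac12+\frac12\operatorname{erf}(\alpha z)$. A soft tree is a perfect binary tree with a vector $w_n\in\mathbb R^d$ at each internal node and a value $\pi_l$ at each leaf. With $\vartheta=(w,\pi)$, its output is

$$\tilde h(x;\vartheta)=\sum_{l=1}^{2^D}\pi_l\,p_l(x;w),\qquad p_l(x;w)=\prod_{n\text{ ancestor of }l}S(\pm w_n^\top x).$$

The sign is positive when $l$ lies in the left subtree of $n$. For even $M$, the ensemble and its gradient are

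$$h(x;\theta)=\frac1{\sqrt M}\sum_{m=1}^M\tilde h(x;\theta^{(m)}),\qquad g(x;\theta)=\nabla_\theta h(x;\theta).$$

**Tree neural tangent kernel.** The TNTK is $k(x,x')=\mathbb E\langle\nabla_\vartheta\tilde h(x;\vartheta),\nabla_\vartheta\tilde h(x';\vartheta)\rangle$ for standard Gaussian $\vartheta$. By [9, Theorem 1], on the sphere it equals $F(x^\top x')$, where

$$F(s)=P(s)^D+DsP(s)^{D-1}P'(s),\qquad P(s)=\frac12+\frac{\arcsin(qs)}\pi,\qquad q=\frac{2\alpha^2}{1+2\alpha^2}.\tag{1}$$

This is Eq. (16) of [6]. Write $\kappa=k(x,x)=F(1)$. Since $P(1)\le1$ and $P'(1)=2\alpha^2/(\pi\sqrt{1+4\alpha^2})$, we have $\kappa\le1+D\alpha$.

**Kernel ridge regression.** Fix $\rho>0$. With $K_t=[k(x_i,x_j)]_{i,j\le t}$, $k_t(x)=[k(x_i,x)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$, define

$$\mu_t(x)=k_t(x)^\top(K_t+\rho I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\rho I)^{-1}k_t(x).\tag{2}$$

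In particular, $\mu_0=0$ and $\sigma_0^2=\kappa$. If $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $W_t=\rho I+\sum_{i\le t}\phi(x_i)\phi(x_i)^\top$, the Woodbury identity gives

$$\mu_t(x)=\phi(x)^\top W_t^{-1}\sum_{i\le t}y_i\phi(x_i),\qquad \sigma_t^2(x)=\rho\,\phi(x)^\top W_t^{-1}\phi(x).\tag{3}$$

## 3 UCB strategy with soft tree ensembles

### 3.1 The algorithm: ST-UCB

We analyze the algorithm of [6] unchanged.

**Initialization.** Draw $M/2$ independent standard Gaussian trees. Give each a twin with the same $w$ and the opposite $\pi$. The resulting parameter $\theta_0$ satisfies $h(\cdot;\theta_0)=0$. Write $g(x)=g(x;\theta_0)$ and $\tilde k(x,x')=\langle g(x),g(x')\rangle$.

**Learning.** After round $t$, obtain $\theta_t$ by taking $J$ gradient steps of size $\eta$, starting from $\theta_0$, on

$$L_t(\theta)=\sum_{i\le t}(h(x_i;\theta)-y_i)^2+\rho\|\theta-\theta_0\|^2.$$

**Selection of $x_t$.** Choose a maximizer of $U_{t-1}$ on $\mathcal X_t$, where

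$$U_t(x)=h(x;\theta_t)+\beta\tilde\sigma_t(x),\qquad \tilde\sigma_t^2(x)=\rho\,g(x)^\top V_t^{-1}g(x),\qquad V_t=\rho I+\sum_{i\le t}g(x_i)g(x_i)^\top.$$

By (3), $\tilde\sigma_t^2$ is the variance in (2) with $\tilde k$ in place of $k$.

### 3.2 Theory of ST-UCB

**Assumptions and parameters.**

**Assumption 3.1.** *(i) The noise satisfies $\mathbb E[e^{\lambda\zeta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. As usual, $\mathcal F_{t-1}$ records everything determined before $y_t$ is observed, including $\theta_0$ and $x_t$. (ii) The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$.*

Fix $\delta\in(0,1)$ and define

$$\gamma_T=\frac12\max_{x_1,\dots,x_T\in\mathcal X}\ln\det(I+K_T/\rho),\qquad \beta_0=B+\frac\sigma{\sqrt\rho}\sqrt{2\Big(\gamma_T+\ln\frac3\delta\Big)}.$$

We allow any $\beta\ge\beta_0$. To keep track of constants, choose any

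$$\Lambda\ge\max\Big\{2,\ \sqrt{\kappa+1},\ \rho^{-1},\ \beta,\ B\sqrt\kappa+\sigma\sqrt{2\ln(6T/\delta)}\Big\},$$

and set $\varepsilon=1/(64\Lambda^7T^3)$ and $\nu=2^D(1+D\alpha)^2$. Throughout this section we require

$$M\ge\frac{C\nu^4}{\varepsilon^2}\ln\frac{\nu|\mathcal X|}{\varepsilon\delta},\qquad 0<\eta\le\frac1{2(\rho+T(\kappa+1))},\qquad J\ge\frac{\ln(8\Lambda^3T^{3/2})}{2\eta\rho},\tag{4}$$

where $C$ is a sufficiently large absolute constant.

**Maximum information gain of TNTK.** Truncating the Taylor series of $F$ gives the following bound, proved in Appendix A.

**Theorem 3.1** (Information gain). *Fix $z\in(1,1/q)$ and let $n=\lceil\log_zT\rceil$. Then*

$$\gamma_T\le(n+1)^{d-1}\ln(1+\kappa T/\rho)+\frac{F(z)}{2\rho}=\mathcal O(\ln^dT).$$

**Confidence bound.** We control the algorithm's score by the variance of the limiting kernel.

**Theorem 3.2** (Confidence bound). *Under Assumption 3.1 and (4), with probability at least $1-\delta$, all $0\le t<T$ and $x\in\mathcal X$ satisfy*

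$$f(x)-\frac1{2T}\le U_t(x)\le f(x)+2\beta\sigma_t(x)+\frac1{2T}.\tag{5}$$

Two lemmas lead to this theorem. The first contains all that we need about the random trees.

**Lemma 3.1** (Initialization). *With probability at least $1-\delta/3$, for all $x,x'\in\mathcal X$ and all $u$,*

$$|\tilde k(x,x')-k(x,x')|\le\varepsilon,\qquad \|g(x;\theta_0+u)-g(x)\|\le\varepsilon\|u\|.\tag{6}$$

The second is deterministic, so it applies to adaptively collected data.

**Lemma 3.2** (Comparison with the limiting kernel). *Suppose (6) holds, $0\le t<T$, and $|y_i|\le\Lambda$ for $i\le t$. Then, for every $x\in\mathcal X$,*

$$|h(x;\theta_t)-\mu_t(x)|\le\frac1{4T},\qquad \beta\,|\tilde\sigma_t(x)-\sigma_t(x)|\le\frac1{4T}.$$

Appendix B proves both lemmas and the theorem.

**Regret upper bound of ST-UCB.** Summing (5) gives the main result, proved in Appendix C.

**Theorem 3.3.** *Under Assumption 3.1 and (4), with probability at least $1-\delta$,*

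$$R_T\le1+\beta\sqrt{\frac{8\kappa T\gamma_T}{\ln(1+\kappa/\rho)}}.\tag{7}$$

*In particular, $R_T=\mathcal O(\sqrt T\ln^dT)$ whenever*

$$\beta_0\le\beta\le\beta_*:=\sqrt2B+1+\frac\sigma{\sqrt\rho}\sqrt{2\Big(\gamma_T+1+\ln\frac6\delta\Big)}.$$

## 4 Comparison with the original analysis

**Comparison of hypotheses.** The detailed form of the original theorem is [6, Theorem C.1]. Its value of $\beta$, given in Eq. (169) there, lies in $[\beta_0,\beta_*]$ under its conditions (334) and (335). We may therefore choose $\Lambda$ using $\beta_*$ in place of $\beta$. Since $\gamma_T\le\kappa T/(2\rho)$, our requirement on $M$ then follows from

$$M\ge\mathrm{Poly}\big(T,\rho^{-1},B,\alpha,2^D,\ln|\mathcal X|,\ln(1/\delta)\big),$$

with $\sigma$ treated as a constant, as in [6].

The original requirement is also polynomial in $|\mathcal X|$ and $\lambda_0^{-1}$, where $\lambda_0$ is the smallest eigenvalue of the kernel matrix on $\mathcal X$. With the other parameters fixed, (4) asks for $\tilde{\mathcal O}(T^6)$ trees, while condition (335) of [6] asks for at least order $T^8$. The original theorem assumes $\alpha\ge1$ and a learning rate below $1/(4\rho+2^{D+4}\alpha^2T)$, so its learning rates satisfy (4). Both theorems take $J$ sufficiently large.

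**Comparison of proofs.** The table shows what replaces each part of the original argument.

| Step in [6] | Replacement |
|---|---|
| Linearized descent sequence, loss estimate, and coupling of two trajectories (Lemmas B.9–B.11) | One recursion, Eq. (11) |
| Transfer of $f$ to the RKHS of $\tilde k$ (Lemma B.7) and comparison of information gains (Lemma B.12) | One comparison of quadratic forms |
| Recursive concentration, Hessian, and gradient estimates (Lemmas B.1–B.4 and 3.3) | One product-rule bound, Eq. (8) |
| Coefficient estimates, spherical harmonics, and an eigenvalue decay theorem (Appendix A) | Taylor truncation and a count of monomials |

**Comparison of regret.** Equation (12) of [6] reads

$$R_T\le1+\beta_*\sqrt{\frac{8T(\gamma_T+1)}{\ln(1+\rho^{-2})}}.$$

Our bound has $\kappa/\ln(1+\kappa/\rho)$ in place of $1/\ln(1+\rho^{-2})$. The printed constant does not account for the size of $k(x,x)$, and it cannot hold in general.

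**Lemma 4.1.** *Let $\beta\le\beta_*$. Then (7) implies the printed inequality with its second term multiplied by $\sqrt{2\max\{1,\kappa\}}$. If $\kappa\le1\le\rho$, it implies the printed inequality itself. For $D=2$ and sufficiently large $\alpha$, there is an instance on which the printed guarantee fails, whatever $M$, $J$ and $\eta$ are.*

The proof is in Appendix D. The extra factor depends only on $\alpha$ and $D$, so the rate claimed in [6] is unaffected.

## 5 Conclusion and future direction

With enough trees, the score of ST-UCB is uniformly within $1/(2T)$ of the score of kernel UCB with the TNTK, and the regret theorem follows. The comparison uses only (6) and the zero initial output, so it is available for other smooth models with these properties. The required ensemble is still very large, and reducing the exponent in $\tilde{\mathcal O}(T^6)$ is a natural next question.

## A Information gain of TNTK

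*Proof of Theorem 3.1.* The Taylor series of $\arcsin$ has nonnegative coefficients and radius of convergence one. By (1), $F(s)=\sum_jb_js^j$ for $|s|<1/q$, with all $b_j\ge0$. Write $K_T=Q+E$, where $Q$ collects the terms $b_j(x^\top x')^j$ with $j\le n$. Both matrices are positive semidefinite, and

$$\operatorname{tr}Q\le\kappa T,\qquad \operatorname{tr}E=T\sum_{j>n}b_j\le Tz^{-n}F(z)\le F(z).$$

Each column of $Q$ lists the values of a polynomial of degree at most $n$ at $x_1,\dots,x_T$. Using $\|x\|^2=1$, we can reduce the exponent of the last coordinate to $0$ or $1$ without raising the degree. Hence $\operatorname{rank}Q\le2(n+1)^{d-1}$. Concavity of $\ln\det$, together with $(I+Q/\rho)^{-1}\preceq I$, gives

$$\ln\det(I+K_T/\rho)\le\ln\det(I+Q/\rho)+\frac{\operatorname{tr}E}\rho\le2(n+1)^{d-1}\ln(1+\kappa T/\rho)+\frac{F(z)}\rho.\qquad\square$$

## B Confidence bounds of soft trees

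### B.1 Proof of Lemma 3.1

Put $A=1+D\alpha$. We have $0\le S\le1$, $|S'|\le\alpha$ and $|S''|\le\alpha^2$. Since $p_l$ has $D$ factors and $\|x\|=1$, the product rule gives $\|\nabla p_l\|\le A$ and $\|\nabla^2p_l\|\le A^2$ for every $w$.

The gradient of $\pi_lp_l$ has components $\pi_l\nabla p_l$ and $p_l$, so its norm is at most $1+A|\pi_l|$. When $\vartheta$ moves to $\vartheta'$, the first component changes by

$$(\pi_l'-\pi_l)\nabla p_l(w')+\pi_l\big(\nabla p_l(w')-\nabla p_l(w)\big).$$

The whole gradient therefore changes by at most $(2A+A^2|\pi_l|)\|\vartheta'-\vartheta\|$. Summing over leaves, with $Z=A^2\sum_l(2+|\pi_l|)$, gives

$$\|\nabla\tilde h(x;\vartheta)\|\le Z,\qquad \|\nabla\tilde h(x;\vartheta')-\nabla\tilde h(x;\vartheta)\|\le Z\|\vartheta'-\vartheta\|.\tag{8}$$

Let $Z_m$ be the value of $Z$ for the $m$-th initial tree. Then $Z_m/\nu$ is an average of variables $2+|\pi_l|$ with $\pi_l$ standard Gaussian. By Jensen's inequality, $\mathbb E\exp(Z_m^2/(C_0\nu^2))\le2$ for an absolute constant $C_0\ge1$. Below, $b=c\varepsilon^2/\nu^4$ for a small absolute constant $c>0$.

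Twins contribute equally to $\tilde k(x,x')$. It is thus an average of $M/2$ independent, identically distributed terms with mean $k(x,x')$, the $m$-th bounded in absolute value by $Z_m^2$. By Lemma E.1, the first part of (6) fails with probability at most $2|\mathcal X|^2e^{-bM}$.

Different trees have disjoint parameters, so (8) gives

$$\|g(x;\theta_0+u)-g(x)\|^2\le\frac1M\sum_mZ_m^2\|u^{(m)}\|^2.$$

The second part of (6) therefore holds unless some $Z_m^2$ exceeds $\varepsilon^2M$. By Markov's inequality over the $M/2$ pairs, this has probability at most $Me^{-bM}$. The two failure probabilities sum to at most $(2|\mathcal X|^2+2/b)e^{-bM/2}$, which is at most $\delta/3$ by (4). $\square$

### B.2 Proof of Lemma 3.2

By (6), $\|g(x)\|^2\le\kappa+1\le\Lambda^2$. Also, the Gram matrices of $k$ and $\tilde k$ on any list of at most $T$ points differ in norm by at most $T\varepsilon\le\rho$.

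**Mean.** The case $t=0$ is immediate. For $t\ge1$, write $g_i=g(x_i)$ and define

$$a=(K_t+\rho I)^{-1}\mathbf y_t,\qquad \bar u=\sum_{i\le t}a_ig_i,\qquad r=\Lambda^2\sqrt T.$$

From $\rho\|a\|\le\|\mathbf y_t\|\le\Lambda\sqrt T$ we get $\rho|a_i|\le r$, $\|a\|\le r$ and $\|a\|_1\le r^2$. The Gram matrix comparison gives

$$\|\bar u\|^2\le a^\top(K_t+\rho I)a=a^\top\mathbf y_t\le r^2.$$

So the ball $\mathcal B=\{u:\|u-\bar u\|\le r\}$ contains $0$, and its points have norm at most $2r$.

Fix $u\in\mathcal B$. Integrating the gradient bound in (6) from $h(x;\theta_0)=0$ shows that $h(x;\theta_0+u)$ is within $\varepsilon\|u\|^2/2$ of $\langle g(x),u\rangle$. The kernel bound shows that $\langle g(x),\bar u\rangle=\sum_ia_i\tilde k(x,x_i)$ is within $\varepsilon\|a\|_1$ of $\mu_t(x)$. Hence

$$h(x;\theta_0+u)=\mu_t(x)+\langle g(x),u-\bar u\rangle+\xi(x),\qquad |\xi(x)|\le3\varepsilon r^2\le\frac1{64T}.\tag{9}$$

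The definition of $a$ says that $y_i=\mu_t(x_i)+\rho a_i$. The training residuals are therefore

$$z_i:=h(x_i;\theta_0+u)-y_i=\langle g_i,u-\bar u\rangle+\xi(x_i)-\rho a_i,$$

and $|z_i|\le\Lambda r+2r\le2\Lambda r$. Substituting them into $\frac12\nabla L_t(\theta_0+u)=\rho u+\sum_iz_i\,g(x_i;\theta_0+u)$ yields

$$\tfrac12\nabla L_t(\theta_0+u)=V_t(u-\bar u)+e,\qquad e=\sum_{i\le t}\Big[\xi(x_i)g_i+z_i\big(g(x_i;\theta_0+u)-g_i\big)\Big].\tag{10}$$

The error satisfies

$$\|e\|\le T(3\varepsilon r^2\cdot\Lambda+2\Lambda r\cdot2\varepsilon r)=7\Lambda^5T^2\varepsilon\le\rho\tau,\qquad\text{where }\tau:=\frac7{64\Lambda T}\le r.$$

Since $\rho I\preceq V_t\preceq(\rho+T(\kappa+1))I$, condition (4) gives $\|I-2\eta V_t\|\le1-2\eta\rho$. By (10), the next iterate $u^+=u-\eta\nabla L_t(\theta_0+u)$ satisfies

$$\|u^+-\bar u\|\le(1-2\eta\rho)\|u-\bar u\|+2\eta\rho\,\tau.\tag{11}$$

The right side is a convex combination of two numbers that are at most $r$. Gradient descent from $u=0$ thus stays in $\mathcal B$, and (11) applies at every step. After $J$ steps,

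$$\|\theta_t-\theta_0-\bar u\|\le r\exp(-2\eta\rho J)+\tau\le\frac{15}{64\Lambda T}.$$

Now (9) gives $|h(x;\theta_t)-\mu_t(x)|\le\frac{15}{64T}+\frac1{64T}=\frac1{4T}$.

**Variance.** Let $H$ and $\tilde H$ be the Gram matrices of $k$ and $\tilde k$ on $x_1,\dots,x_t,x$. Completing the square gives

$$\rho+\sigma_t^2(x)=\min_{v:\,v_{t+1}=1}v^\top(H+\rho I)v,$$

and likewise for $\tilde\sigma_t$ and $\tilde H$. Because $\|\tilde H-H\|\le T\varepsilon$ and $H+\rho I\succeq\rho I$, the quadratic form of $\tilde H+\rho I$ lies between $1\pm T\varepsilon/\rho$ times that of $H+\rho I$. The same holds for the minima, so

$$|\tilde\sigma_t(x)-\sigma_t(x)|^2\le|\tilde\sigma_t^2(x)-\sigma_t^2(x)|\le T\varepsilon(1+\kappa/\rho)\le\Lambda^3T\varepsilon=\frac1{(8\Lambda^2T)^2}.$$

The claim follows from $\beta\le\Lambda$. $\square$

### B.3 Proof of Theorem 3.2

We intersect three events, each of probability at least $1-\delta/3$.

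The first is (6). The second is that $|\zeta_t|\le\sigma\sqrt{2\ln(6T/\delta)}$ for all $t\le T$, whose probability follows from the sub-Gaussian tail bound. Since $|f|\le B\sqrt\kappa$, it implies $|y_t|\le\Lambda$.

For the third, take $\phi(x)=k(x,\cdot)$ in the finite-dimensional span of $\{k(x,\cdot):x\in\mathcal X\}$. The projection $v_*$ of $f$ onto this span satisfies $\|v_*\|\le B$ and $f(x)=\langle v_*,\phi(x)\rangle$ on $\mathcal X$. For $t\le T$,

$$\ln\det(W_t/\rho)\le\ln\det(W_T/\rho)=\ln\det(I+K_T/\rho)\le2\gamma_T.$$

Lemma E.2 with $\delta'=\delta/3$, followed by (3) and Cauchy–Schwarz, gives $|f(x)-\mu_t(x)|\le\beta_0\sigma_t(x)$ for all $t<T$ and $x\in\mathcal X$.

On the third event, $f\le\mu_t+\beta\sigma_t\le f+2\beta\sigma_t$. On the first two, Lemma 3.2 gives $|U_t-(\mu_t+\beta\sigma_t)|\le1/(2T)$. Together these prove (5). $\square$

## C Proof of Theorem 3.3

Put $s_t=\sigma_{t-1}(x_t)$. On the event (5), the choice of $x_t$ gives

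$$f(x_t^*)\le U_{t-1}(x_t^*)+\frac1{2T}\le U_{t-1}(x_t)+\frac1{2T}\le f(x_t)+2\beta s_t+\frac1T.$$

By Cauchy–Schwarz, $R_T\le1+2\beta\sqrt{T\sum_ts_t^2}$.

Taking successive Schur complements shows that $\prod_t(1+s_t^2/\rho)=\det(I+K_T/\rho)$. Since $0\le s_t^2\le\kappa$, concavity of the logarithm gives

$$\sum_ts_t^2\le\frac\kappa{\ln(1+\kappa/\rho)}\sum_t\ln(1+s_t^2/\rho)\le\frac{2\kappa\gamma_T}{\ln(1+\kappa/\rho)}.$$

This proves (7). For $\beta\le\beta_*$, its right side is $\mathcal O(\sqrt T(1+\gamma_T))$, which is $\mathcal O(\sqrt T\ln^dT)$ by Theorem 3.1. $\square$

## D Proof of Lemma 4.1

The functions $s/\ln(1+s/\rho)$ and $\ln(1+s/\rho)$ are increasing for $s>0$, so

$$\frac\kappa{\ln(1+\kappa/\rho)}\le\frac{\max\{1,\kappa\}}{\ln(1+\rho^{-1})}.$$

Moreover, $\ln(1+\rho^{-2})\le2\ln(1+\rho^{-1})$, and the factor $2$ can be dropped when $\rho\ge1$. This proves the first two assertions.

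For the last, take $T=B=\sigma=\rho=1$, $\delta=1/4$, $D=2$ and $\mathcal X_1=\mathcal X=\{x,-x\}$. Define

$$\Delta=\sqrt{2\kappa-2F(-1)},\qquad f_\pm=\pm\frac{k(x,\cdot)-k(-x,\cdot)}\Delta.$$

Both functions have RKHS norm one and reward gap $\Delta$, and their optimal actions are opposite. The first action is chosen before any reward is observed. For one of the two functions, therefore, $R_1=\Delta$ with probability at least $1/2>\delta$.

By (1), $F(-1)\le1$ and $\kappa\ge P'(1)\to\infty$ as $\alpha\to\infty$. Thus $\Delta\ge\sqrt{2\kappa-2}$ for large $\alpha$. The printed bound is only $\mathcal O(\ln\kappa)$, because $\gamma_1=\frac12\ln(1+\kappa)$. $\square$

## E Helper lemmas

**Lemma E.1** (Bernstein's inequality; [15, Theorem 2.8.1 and Exercise 2.7.10]). *Let $X_1,\dots,X_n$ be independent and identically distributed, with $\mathbb E\exp(|X_1|/K)\le2$. There is an absolute constant $c>0$ such that, for $0<s\le K$,*

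$$\mathbb P\Big(\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|>s\Big)\le2\exp(-cns^2/K^2).$$

**Lemma E.2** (Confidence ellipsoid; [1, Theorem 2]). *Let $(\mathcal F_t)$ be a filtration. Let $\phi_t\in\mathbb R^n$ be $\mathcal F_{t-1}$-measurable, and let $\zeta_t$ be $\mathcal F_t$-measurable and conditionally $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$. Suppose $y_t=\langle v_*,\phi_t\rangle+\zeta_t$ with $\|v_*\|\le B$. Put $W_t=\rho I+\sum_{i\le t}\phi_i\phi_i^\top$ and $\hat v_t=W_t^{-1}\sum_{i\le t}y_i\phi_i$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, all $t\ge0$ satisfy*

$$\|W_t^{1/2}(\hat v_t-v_*)\|\le\sqrt\rho\,B+\sigma\sqrt{\ln\det(W_t/\rho)+2\ln(1/\delta')}.$$
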